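# Minimax exponents of sparse deep neural networks for estimating a function and its partial derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** For deep neural networks of unrestricted width whose parameters have bounded $\ell_1$-norm, the known rates of the squared error are $n^{-1/2}$ for the model and $n^{-1/4}$ for its partial derivatives, up to logarithms. These rates do not improve when few input variables are relevant. We determine the minimax exponent of both problems for every depth $L$, every sparsity $s=n^{a}$ with $0\le a\le 1/2$, and a general smooth activation function. For independent inputs, both risks equal $n^{-1+\gamma_L(a)+o(1)}$, and constrained least squares attains them without identifiability or boundary conditions. The exponent $\gamma_L(a)$ is the value of an explicit optimization problem over labelled trees. It depends on the activation only through the set of its nonzero Taylor coefficients at the origin. For softplus networks with $n^{1/8}\le s\le n^{1/2}$, the rate is $s^{2/3}n^{-5/6}$ at every depth. Below $s=n^{1/8}$ the exponent starts to depend on depth, and $\gamma_L(a)\sim(2L-2)^{-(1-1/L)}a^{1/L}$ as $a\to0$. Thus each additional layer has a polynomial statistical cost.

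## 1 Introduction

Suppose that $n$ observations follow the model $y_i=f_0(x_i)+\xi_i$, where $x_i\in\mathbb R^d$, the dimension $d$ may far exceed $n$, and only $s$ variables affect $f_0$. When $f_0$ is linear with coefficients of bounded $\ell_1$-norm, the optimal squared error is $\min\{s/n,n^{-1/2}\}$ up to logarithms (Raskutti, Wainwright and Yu, 2011; Wainwright, 2019). The slow rate $n^{-1/2}$ comes from the norm constraint, and the fast rate $s/n$ comes from sparsity.

For neural networks, the slow rate has been studied extensively. Bartlett (1998), Neyshabur, Tomioka and Srebro (2015) and Golowich, Rakhlin and Shamir (2018) obtained bounds of this order from norm constraints. Taheri, Xie and Lederer (2021) treated the $\ell_1$-norm of all parameters. Lower bounds of order $n^{-1/2}$ in large dimension were given by Klusowski and Barron (2017) for shallow networks and by Golestaneh, Taheri and Lederer (2024) for deep relu networks. Faster rates are usually derived by counting parameters, so they require a bounded network size or a smooth target of low intrinsic dimension (Schmidt-Hieber, 2020). For norm balls of deep networks with unrestricted width, sharp complexity bounds are harder to obtain; see Nakhleh and Nowak (2026) for the related deep variation spaces.

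Variable selection faces the further difficulty that network parameters are unidentifiable. Dinh and Ho (2020) handle this through the Łojasiewicz inequality, and Du, Li, Gu and Feng (2025) through a nonsingularity condition. Wu and Li (2024), whose work is our starting point, proposed to estimate the partial derivatives instead. For an $s$-sparse softplus network with bounded $\ell_1$-norm, they obtained the rate $n^{-1/2}$ for the model and, under a Neumann boundary condition, $n^{-1/4}$ for the derivatives. They asked when a faster rate is possible and whether the boundary condition can be weakened. Derivative bounds for gradient-penalized networks were given by Ding, Duan, Jiao and Yang (2024) and Xu and Yang (2026), with exponents that vanish as the number of relevant variables grows.

These results leave open what replaces the fast rate $s/n$ for sparse deep neural networks. We answer this question up to a factor $n^{o(1)}$.

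* For $s=n^{a+o(1)}$, constrained least squares estimates the model with squared error $n^{-1+\gamma_L(a)+o(1)}$, for all widths and all input distributions on the cube (Theorem 3.6).
* For independent inputs, its gradient converges at the same rate, with no boundary condition (Theorem 3.11). No estimator improves either exponent (Theorem 3.14).
* The exponent does not depend on depth for large $s$, and it obeys a strict depth hierarchy for small $s$ (Theorem 3.16).

The rate is polynomially faster than $n^{-1/2}$ for every $a<1/2$. It is polynomially slower than $s/n$ for every $0<a<1/2$.

The proof starts from a simple consequence of the $\ell_1$ constraint: the $j$-th largest unit of a layer has input of order at most $1/j$. Most units can therefore be replaced by Taylor polynomials, and the network expands into tensors indexed by trees. Each tensor can be covered by using either its size or its number of parameters. The main point is that, after a rank reduction, the better of these two bounds is sharp. The inequalities that stop the reduction are exactly those needed to embed a large hypercube into the network class.

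Several tools are borrowed. Tree tensors were related to deep networks by Cohen, Sharir and Shashua (2016), and their statistical complexity was studied by Michel and Nouy (2022). The layerwise covering follows Bartlett, Foster and Telgarsky (2017), and the oracle inequality follows the offset method of Liang, Rakhlin and Sridharan (2015). Producing monomials from a smooth activation is classical (Mhaskar, 1996; Lin, Tegmark and Rolnick, 2017).

**Notations.** We write $[m]=\{1,\dots,m\}$ and $x=(x^1,\dots,x^d)$. For a matrix $W$, $\|W\|_{1,1}$ is the sum of the absolute values of its entries. The norm $\|\cdot\|_{L^2}$ refers to the input distribution, with the Euclidean norm used for vector fields. The empirical inner product is $\langle g,h\rangle_n=n^{-1}\sum_i g(x_i)h(x_i)$, with norm $\|\cdot\|_n$. The covering number $\mathcal N(\varepsilon,\mathcal F,\|\cdot\|_n)$ allows centres outside $\mathcal F$. Constants $c,C>0$ may change between lines and never depend on $n$, $s$, $d$ or the widths.

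## 2 Problem setup

This section describes the regression model, the network class and the derivative loss.

### 2.1 Nonparametric regression problems

We observe independent and identically distributed pairs $(x_i,y_i)$ with
$$y_i=f_0(x_i)+\xi_i,\qquad x_i\in[-1,1]^d,\qquad \mathbb E[e^{\lambda\xi_i}\mid x_i]\le e^{b_0^2\lambda^2/2}\quad(\lambda\in\mathbb R).$$
This covers bounded centred noise and Gaussian noise. The input distribution need not be known.

### 2.2 Sparse deep neural networks

Fix a depth $L\ge2$ and a radius $r>0$. Let $\mathcal F_r$ consist of all networks
$$f_\Theta(x)=\theta_L\sigma(\theta_{L-1}\cdots\sigma(\theta_1x)\cdots),\qquad \sum_{l=1}^L\|\theta_l\|_{1,1}\le r,$$
with scalar output and arbitrary finite hidden widths. Let $\mathcal F_{r,s}$ be the subclass in which $\theta_1$ has at most $s$ nonzero columns. It is exactly the set of functions in $\mathcal F_r$ that depend on at most $s$ variables, since irrelevant inputs can be set to zero.

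The activation $\sigma$ is infinitely differentiable with $\sigma(0)=0$. Put
$$\sigma_q=\sigma^{(q)}(0)/q!,\qquad Q=\{q\ge1:\sigma_q\ne0\}.$$
We assume that $1\in Q$ and $Q\neq\{1\}$, and write $q_*=\min(Q\setminus\{1\})$. For the softplus function $\log(1+e^t)-\log2$, and also for GELU and SiLU, $Q=\{1,2,4,6,\dots\}$. For tanh, $Q=\{1,3,5,\dots\}$.

We assume $f_0\in\mathcal F_{r,s}$. The estimator is any measurable $\hat f\in\mathcal F_{r,s}$ with
$$\frac1n\sum_{i=1}^n(y_i-\hat f(x_i))^2\le\inf_{f\in\mathcal F_{r,s}}\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\frac1n. \tag{2.1}$$
The upper bounds also hold when the minimization is restricted to a fixed architecture containing $f_0$. For $s=d$ this includes the estimator of Wu and Li (2024).

### 2.3 Nonparametric estimation of partial derivatives

The gradient $\nabla f_0=(\partial_1f_0,\dots,\partial_df_0)$ is estimated by $\nabla\hat f$, with loss $\|\nabla\hat f-\nabla f_0\|_{L^2}^2$. In the lower bounds we allow any estimated vector field, whether or not it is a gradient.

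## 3 Main results

We first define the exponent that governs all the results.

**Definition 3.1 (Marked tree).** A *tree of depth $L$* is a finite rooted tree whose vertices lie on levels $0,\dots,L$, with each child one level below its parent. The root lies on level $L$ and has one child. All leaves lie on level $0$. Every other vertex $w$ is called *hidden* and has $q_w\in Q$ children.

One edge $e=\{u,v\}$ is *marked*. A hidden vertex $w$ has exactly one neighbour in the direction of $e$; for an endpoint of $e$, this is the other endpoint. Its remaining $q_w$ neighbours form the set $\mathrm{Out}(w)$.

**Definition 3.2 (Tree exponent).** Let $0\le a\le1/2$. A labelling $\mu_w\ge0$ of the vertices of a marked tree is *admissible* if the root has label $0$, every leaf has label at most $a$, and
$$\mu_w\le\sum_{w'\in\mathrm{Out}(w)}\mu_{w'}\qquad\text{for every hidden }w. \tag{3.1}$$
Set $\mathrm{cost}(\mu)=\sum_{w\text{ hidden}}q_w\mu_w$, and define
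$$\gamma_L(a)=\sup\ \min\Big\{\mu_u+\mu_v,\ \tfrac12-\mathrm{cost}(\mu)\Big\}. \tag{3.2}$$
The supremum runs over all marked trees of depth $L$ and all admissible labellings. We call the minimum in (3.2) the *value* of the labelling.

A hidden vertex $w$ represents a group of $n^{\mu_w}$ units acting through the Taylor term of degree $q_w$. The marked edge carries $n^{\mu_u+\mu_v}$ free weights. The $\ell_1$ constraint limits the amplitude of the resulting function to $n^{-\mathrm{cost}(\mu)}$.

**Assumption 3.3 (High-dimensional regime).** As $n\to\infty$, the quantities $\sigma,L,r,b_0$ are fixed, while $1\le s\le d$, $\log s/\log n\to a\in[0,1/2]$ and $\log d\le n^{o(1)}$.

### 3.1 Convergence of the model

The relevant complexity condition on a class $\mathcal F$ is that, for all choices of sample points,
$$\log\mathcal N(\varepsilon,\mathcal F,\|\cdot\|_n)\le M+\frac{M^2}{n\varepsilon^2}\qquad\text{for }\frac Mn\le\varepsilon\le1. \tag{3.3}$$

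**Lemma 3.4 (Oracle inequality).** Let $f_0$ and all members of $\mathcal F$ be bounded by $B$, and let (3.3) hold with $1\le M\le n$. If $\hat f$ minimizes the empirical risk over $\mathcal F$ up to $1/n$, then
$$\mathbb E\|\hat f-f_0\|_{L^2}^2\le4\inf_{f\in\mathcal F}\|f-f_0\|_{L^2}^2+C\,\frac{M\log(en)}n,$$
where $C$ depends only on $B$ and $b_0$.

The next lemma is the main step of the upper bound.

**Lemma 3.5 (Covering number of sparse deep neural networks).** Under Assumption 3.3, for every $\zeta>0$ and all large $n$, the class $\mathcal F_{r,s}$ satisfies (3.3) with $M=n^{\gamma_L(a)+\zeta}$.

The class $\mathcal F_r$ is uniformly bounded, so the two lemmas immediately give the following theorem.

**Theorem 3.6 (Convergence of the model).** Under Assumption 3.3, uniformly over input distributions on $[-1,1]^d$,
$$\sup_{f_0\in\mathcal F_{r,s}}\mathbb E\|\hat f-f_0\|_{L^2}^2\le n^{-1+\gamma_L(a)+o(1)}.$$

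For softplus networks with $s\ge n^{1/8}$, the next result replaces the factor $n^{o(1)}$ by logarithms.

**Proposition 3.7 (Finite-sample bound).** If $n\ge2$ and $n^{1/8}\le s\le n^{1/2}$, then for every $d\ge s$,
$$\sup_{f_0\in\mathcal F_{r,s}}\mathbb E\|\hat f-f_0\|_{L^2}^2\le C\Big(\frac{s^{2/3}\log n}{n^{5/6}}+\frac{s\log d}n\Big)\log n,$$
where $C$ depends only on $\sigma,L,r,b_0$.

**Remark 3.8.** (i) No restricted eigenvalue, Hessian or identifiability condition is used.

(ii) The sparsity need not be known. Compute (2.1) on half of the sample for each sparsity level $1,\dots,n$, and choose among these fits by least squares on the other half. Lemma 3.4, applied conditionally to this finite class, shows that the exponent is unchanged.

### 3.2 Convergence of partial derivatives

Derivatives can be estimated only if each input varies when the others are held fixed.

**Assumption 3.9 (Bounded conditional densities).** For every $j$, the conditional density of $x^j$ given the other coordinates lies in $[1/b_1,b_1]$ on $[-1,1]$, where $b_1$ is a fixed constant.

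On the cube, this follows from the bound on the derivatives of the log-density assumed by Wu and Li (2024).

**Lemma 3.10 (Derivatives are controlled by values).** Let Assumption 3.9 hold and let $\zeta>0$. For all large $n$ and all $f,f'\in\mathcal F_r$,
$$\max_j\|\partial_jf-\partial_jf'\|_{L^2}^2\le Cn^\zeta\big(\|f-f'\|_{L^2}^2+n^{-2}\big).$$
If the coordinates are independent, the maximum over $j$ can be replaced by the sum over $j$.

Applying this lemma to $\hat f$ and $f_0$, and then using Theorem 3.6, gives the second upper bound.

**Theorem 3.11 (Convergence of partial derivatives).** Under Assumptions 3.3 and 3.9, uniformly over $f_0\in\mathcal F_{r,s}$,
$$\mathbb E\max_j\|\partial_j\hat f-\partial_jf_0\|_{L^2}^2\le n^{-1+\gamma_L(a)+o(1)}.$$
If the coordinates are independent, then also
$$\mathbb E\|\nabla\hat f-\nabla f_0\|_{L^2}^2\le n^{-1+\gamma_L(a)+o(1)}.$$

**Remark 3.12.** No boundary condition is imposed on $f_0$ or $\hat f$. By Markov's inequality, for any $\zeta>0$, all $d$ importance scores $\|\partial_j\hat f\|_{L^2}$ are within $n^{(\gamma_L(a)-1)/2+\zeta}$ of their true values with probability tending to one. They therefore separate the irrelevant variables from those whose true score exceeds twice this level.

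### 3.3 Minimax optimality

The trees in (3.2) can also be used to construct networks that are hard to distinguish.

**Lemma 3.13 (Hypercubes of networks).** Let Assumption 3.3 hold and let $t<\gamma_L(a)$. For all large $n$ there are an integer $M\ge1$, a number $\beta>0$, distinct nonempty sets $S_1,\dots,S_M\subset[s]$ of bounded size, and networks $f_\omega\in\mathcal F_{r,s}$ indexed by $\omega\in\{\pm1\}^M$, such that $n\beta^2\to0$, $M\beta^2\ge n^{t-1}$, and
$$\max_\omega\sup_x\Big|f_\omega(x)-\beta\sum_{k=1}^M\omega_k\prod_{j\in S_k}x^j\Big|=o(\beta).$$

**Theorem 3.14 (Minimax exponent).** Let Assumptions 3.3 and 3.9 hold. Suppose that the coordinates are independent and centred, and that the noise is $N(0,b_0^2)$, with $b_0>0$, independent of the input. Then
$$\inf_{\tilde f}\sup_{f_0\in\mathcal F_{r,s}}\mathbb E\|\tilde f-f_0\|_{L^2}^2=n^{-1+\gamma_L(a)+o(1)},$$
$$\inf_{\tilde V}\sup_{f_0\in\mathcal F_{r,s}}\mathbb E\|\tilde V-\nabla f_0\|_{L^2}^2=n^{-1+\gamma_L(a)+o(1)},$$
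where the infima run over all estimators. These rates are attained by $\hat f$ and $\nabla\hat f$.

**Remark 3.15.** The networks constructed for Lemma 3.13 have $\ell_1$-norm tending to zero and widths $o(\sqrt n)$. Hence the theorem also holds for any prescribed architecture whose hidden widths are at least $\sqrt n$.

### 3.4 Dependence on sparsity and depth

**Theorem 3.16 (Evaluation of the exponent).** Let $L\ge2$ and $0\le a\le1/2$.

(i) We have
$$a\le\gamma_L(a)\le\gamma_{L+1}(a)\le\frac{q_*a+1/2}{q_*+1}.$$
If $a\ge1/(2q_*^2)$, then $\gamma_L(a)$ equals the right-hand side for every $L$.

(ii) For two-layer networks,
$$\gamma_2(a)=\sup_{q\in Q}\min\Big\{qa,\ \frac{qa+1/2}{q+1}\Big\}.$$

(iii) If $Q$ is infinite with bounded gaps, then
$$\gamma_L(a)=(1+o(1))\,(2L-2)^{-(1-1/L)}\,a^{1/L}\qquad\text{as }a\downarrow0.$$
In particular, for each $L$ we have $\gamma_{L+1}(a)>\gamma_L(a)$ for all sufficiently small $a>0$.

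(iv) If $2\in Q$, $L\ge3$ and $1/20\le a\le1/8$, then $\gamma_L(a)\ge1/12+4a/3$.

## 4 Examples

All rates in this section are minimax rates for both the model and its gradient, in the setting of Theorem 3.14 and up to factors $n^{o(1)}$.

When $s$ is bounded, or more generally $s=n^{o(1)}$, every admissible label is zero. The rate is then $n^{-1}$ at every depth, although the width is unrestricted. At the other end, $s=\sqrt n$ gives the slow rate $n^{-1/2}$.

Between these extremes, two-layer softplus networks pass through infinitely many phases. The first four are as follows.

| Sparsity | Rate |
|---|---|
| $n^{1/8}\le s\le n^{1/2}$ | $s^{2/3}n^{-5/6}$ |
| $n^{1/12}\le s\le n^{1/8}$ | $s^2/n$ |
| $n^{1/32}\le s\le n^{1/12}$ | $s^{4/5}n^{-9/10}$ |
| $n^{1/44}\le s\le n^{1/32}$ | $s^4/n$ |

The first row holds at every depth. By Theorem 3.16(iv), depth matters immediately below it. At $s=n^{1/12}$, for example, the risk is $n^{-5/6}$ with two layers and at least $n^{-29/36}$ with three.

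The choice among smooth activations also changes the exponent. For tanh networks of any depth, the rate is $s^{3/4}n^{-7/8}$ on $n^{1/18}\le s\le n^{1/2}$.

## 5 Conclusion

We have found the minimax exponent for $s$-sparse deep neural networks of bounded $\ell_1$-norm and unrestricted width. For independent inputs, the gradient has the same exponent as the model, and one least squares estimator attains both. The exponent is determined by the sparsity, the depth and the nonzero Taylor coefficients of the activation.

Several questions remain. The upper and lower bounds match only up to $n^{o(1)}$, with $L$ and $r$ fixed. For dependent inputs, Theorem 3.11 controls the largest coordinate error of the gradient, and the optimal rate for the sum of these errors is not determined here. Finally, (2.1) is a global minimization problem, and we make no claim about its computational cost.

## Appendix A: Proof of Section 3.1

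Write $h_0=x$, $z_l=\theta_lh_{l-1}$ and $h_l=\sigma(z_l)$, so that $f_\Theta=z_L$. Every row of every $\theta_l$ has $\ell_1$-norm at most $r$. By induction, all $|z_{l,j}|$ and $|h_{l,j}|$ are bounded by a constant $B=B(\sigma,L,r)\ge1$. Order the units of each hidden layer by decreasing row norm. Then
$$\|(\theta_l)_{j\cdot}\|_1\le r/j,\qquad |z_{l,j}|\le rB/j. \tag{A.1}$$
Layers are padded with zero units when needed. *Clipping* means projection onto $[-B,B]$; it never increases the distance to a quantity bounded by $B$.

We use three standard facts, valid for any sample points.

**(F1)** The absolute convex hull of $N$ functions bounded by $1$ has log covering number at most $\lceil\varepsilon^{-2}\rceil\log(2N+1)$. This is Maurey's lemma (Pisier, 1981).

**(F2)** Suppose a class bounded by $C_1$ is indexed by a subset of $\mathbb R^p$, and its value at each point is a polynomial of degree at most $E$ in the parameter. Then its pseudo-dimension is at most $C(E)p$ (Goldberg and Jerrum, 1995). Hence its log covering number is at most $C(E,C_1)\,p\log(2/\varepsilon)$ for $\varepsilon\le1$ (Haussler, 1992).

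**(F3)** Let $\mathcal G(H)=\mathbb E\sup_{h\in H}|\langle g,h\rangle_n|$, where $g$ is a standard Gaussian vector. Taking the absolute convex hull does not change $\mathcal G$. Composition with a $\Lambda$-Lipschitz function vanishing at zero multiplies $\mathcal G$ by at most $2\Lambda$. Moreover, $\log\mathcal N(\varepsilon,H,\|\cdot\|_n)\le Cn\,\mathcal G(H)^2/\varepsilon^2$. These are the contraction and Sudakov inequalities (Wainwright, 2019, Chapter 5).

### Proof of Lemma 3.4

Let $H\subset\mathbb R^n$ have nets of radius $C\varepsilon$ with the sizes given in (3.3). Let $\xi$ have independent centred sub-Gaussian coordinates. We claim that, for any fixed $c>0$,
$$\mathbb E\sup_{h\in H}\big(\langle\xi,h\rangle_n-c\|h\|_n^2\big)\le CM\log(en)/n. \tag{A.2}$$

Put $\varepsilon_k=2^{-k}\sqrt{M/n}$, and let $\bar k$ be the last index with $\varepsilon_k\ge M/n$. For $0\le k\le\bar k$, let $\pi_k$ map $H$ to a $C\varepsilon_k$-net of log size at most $2M^2/(n\varepsilon_k^2)$. We bound three contributions.

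First, $\|h\|_n^2\ge\frac12\|\pi_0h\|_n^2-CM/n$. For a small constant $\lambda>0$ and every fixed vector $h$,
$$\mathbb E\exp\big(\lambda n(\langle\xi,h\rangle_n-\tfrac c2\|h\|_n^2)\big)\le1.$$
The expected maximum over the coarsest net is therefore at most $2M/(\lambda n)$.

Second, the increments $\pi_kh-\pi_{k-1}h$ have norm at most $C\varepsilon_k$, and the logarithm of their number is at most $4M^2/(n\varepsilon_k^2)$. By the sub-Gaussian maximal inequality, each of the $O(\log(en))$ levels contributes at most $CM/n$.

Third, the remainder $h-\pi_{\bar k}h$ contributes at most $CM/n$ by the Cauchy–Schwarz inequality. This proves (A.2).

Now let $g$ range over $\mathcal F-f_0$, put $\hat g=\hat f-f_0$, and fix $g_*\in\mathcal F-f_0$. The definition of $\hat f$ gives $\|\hat g\|_n^2\le\|g_*\|_n^2+2\langle\xi,\hat g-g_*\rangle_n+1/n$. Hence
$$\mathbb E\|\hat g\|_n^2\le2\|g_*\|_{L^2}^2+\frac2n+\mathbb E\sup_g\big(4\langle\xi,g\rangle_n-\|g\|_n^2\big).$$
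Let $P_n$ be the empirical measure and $P_n'$ an independent copy. We have $P_n'-2P_n=\frac32(P_n'-P_n)-\frac12(P_n'+P_n)$. Symmetrization with Rademacher signs $\epsilon$ then gives
$$\mathbb E\sup_g\big(\|g\|_{L^2}^2-2\|g\|_n^2\big)\le\mathbb E\sup_g\big(3\langle\epsilon,g^2\rangle_n-\|g\|_n^2\big).$$
Here $\|g\|_n^2\ge\|g^2\|_n^2/(4B^2)$, and squaring is $4B$-Lipschitz on $[-2B,2B]$. So (A.2), applied conditionally on the inputs, bounds the suprema on the right of both displays. Adding twice the first display to the second proves the lemma. ∎

### A stability property of the exponent

A *partial tree* is defined as in Definition 3.1, except that its root may lie on any level from $1$ to $L$ and its leaves may lie on any lower level.

**Lemma A.1.** Let $0<\eta<1$. Suppose a nonnegative labelling of a marked partial tree satisfies (3.1). Suppose also that the root has label $0$, leaves on level $0$ have labels at most $a+\eta$, and all other leaves have labels at most $\eta$. Then its value is at most $\gamma_L(a)+2\eta^{4^{-L}}$.

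*Proof.* Since $\gamma_L(a)\ge0$, we may assume $\mathrm{cost}(\mu)\le1/2$. Define $\tilde\mu=\min\{\mu,a\}$ on leaves of level $0$, and $\tilde\mu=0$ on the other leaves and the root. Working towards the marked edge, set
$$\tilde\mu_w=\min\Big\{\mu_w,\sum_{w'\in\mathrm{Out}(w)}\tilde\mu_{w'}\Big\}$$
for hidden $w$.

The deficit $\delta_w=\mu_w-\tilde\mu_w$ is at most $\eta$ at the leaves and the root. At a hidden vertex, $\delta_w\le\mu_w$, and (3.1) gives $\delta_w\le q_w\max_{w'\in\mathrm{Out}(w)}\delta_{w'}$. Multiplying these bounds and using $q_w\mu_w\le1$ yields
$$\delta_w^2\le\max_{w'\in\mathrm{Out}(w)}\delta_{w'}.$$
Every path has fewer than $2L$ hidden vertices, so $\delta_u,\delta_v\le\eta^{4^{-L}}$.

Extend the root up to level $L$, and every higher leaf down to level $0$, by paths with label zero. This is allowed because $1\in Q$. The result is an admissible labelling of a tree of depth $L$. Its cost has not increased, and the sum of the labels on the marked edge has dropped by at most $2\eta^{4^{-L}}$. ∎

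### Proof of Lemma 3.5

Choose $\eta\in(0,1)$ with $2\eta^{4^{-L}}+(L+2)\eta\le\zeta$, and put
$$M_0=n^{\gamma_L(a)+2\eta^{4^{-L}}},\qquad K=\lceil1/\eta\rceil.$$
Let $J$ be the power of two in $(n^\eta/2,n^\eta]$. Constants may depend on $\eta$, and $n$ is large. Until the last step, fix the set of $s$ inputs used by the network and identify it with $[s]$.

**Step 1: replacing small units by polynomials.** Call a hidden unit $(l,j)$ *heavy* if $j<J$. Introduce a variable $Y_{0,j}$ for each input and a variable $Y_{l,j}$ for each heavy unit. Let $Y(x)$ be the vector of their true values $x^j$ and $h_{l,j}(x)$. Define polynomials in $Y$ by $Z_{1,i}=\sum_j(\theta_1)_{ij}Y_{0,j}$ and, for $l\ge2$,
$$Z_{l,i}=\sum_{j<J}(\theta_l)_{ij}Y_{l-1,j}+\sum_m\ \sum_{q\in Q,\,q\le K}\sigma_q\sum_{j=m}^{2m-1}(\theta_l)_{ij}Z_{l-1,j}^q, \tag{A.3}$$
where $m$ runs over the powers of two in $[J,n]$.

By (A.1), the Taylor polynomial of degree $K$ approximates $\sigma(z_{l,j})$ within $CJ^{-K-1}\le C/n$ whenever $j\ge J$. The units omitted from (A.3) have $j>n$, so their outputs are at most $C/n$ in absolute value. All rows have norm at most $r$, and the Taylor polynomial is Lipschitz on bounded sets. Induction on $l$ therefore gives
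$$\sup_x|z_{l,i}(x)-Z_{l,i}(Y(x))|\le C/n. \tag{A.4}$$

**Step 2: expansion over trees.** Expand the powers in (A.3) recursively. This writes $Z_{l,i}=\sum_{T\in\mathcal T_l}\Phi_T$. Here $\mathcal T_l$ consists of the partial trees with root on level $l$, ordered children and $q_w\le K$, together with a block size $m_w$ for each hidden vertex. These trees have bounded size, and $|\mathcal T_l|\le(\log n)^C$.

Set $m_w=1$ at the root, $m_w=s$ at leaves on level $0$, and $m_w=J-1$ at other leaves. Each term has the form
$$\Phi_T(Y)=\sum_{(j_w)\in\prod_w[m_w]}\ \prod_{\text{edges }\{w,w'\}}W^{ww'}_{j_wj_{w'}}\prod_{\text{leaves }w}Y_{\mathrm{level}(w),j_w}. \tag{A.5}$$
The matrices $W^{ww'}$ are submatrices of the weight matrices, with the constant $\prod_w\sigma_{q_w}$ absorbed into the top one.

Let $\|\Phi\|_1$ be the sum of the absolute values of the coefficients of a polynomial $\Phi$. Sum the absolute values in (A.5) from the leaves upwards. By (A.1), each edge from a hidden vertex $w$ to a child contributes a factor of at most $r/m_w$. Thus
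$$\|\Phi_T\|_1\le C_0A_T,\qquad A_T=\prod_{w\text{ hidden}}m_w^{-q_w}.$$
Let $\mathcal P_T$ be the set of all polynomials of the form (A.5), with arbitrary real matrices, that obey this bound. Let $\mathcal Z_l$ be the set of sums $\sum_{T\in\mathcal T_l}\Phi_T$ with $\Phi_T\in\mathcal P_T$. These sets do not depend on the network.

The block sizes are powers of two, so $\sum_TA_T\le C$. Every member of $\mathcal Z_l$ therefore has bounded degree and bounded coefficient norm. In particular, it is $C$-Lipschitz for $\|\cdot\|_\infty$ on $\{\|Y\|_\infty\le B\}$.

**Step 3: rank reduction.** Fix a hidden vertex $w$ and a neighbour $w^*$. Summing (A.5) over $j_w$ produces an array
$$\Gamma\big((j_{w'})_{w'\sim w}\big)=\sum_{j_w}\prod_{w'\sim w}W^{ww'}_{j_wj_{w'}}.$$
The same array can be represented with a new index at $w$, namely a tuple $k=(k_{w'})_{w'\sim w,\,w'\ne w^*}$ with $k_{w'}\in[m_{w'}]$. To do so, place the matrix $\mathbf 1\{k_{w'}=j_{w'}\}$ on the edge to each $w'\neq w^*$, and the matrix $\Gamma(k,j_{w^*})$ on the edge to $w^*$. So $m_w$ can be replaced by $\prod_{w'\sim w,\,w'\ne w^*}m_{w'}$ without changing the polynomial.

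Make such a replacement whenever it strictly lowers a size. The process terminates and depends only on the sizes. It ends with sizes $m'_w\le m_w$ that can represent every member of $\mathcal P_T$. Whichever edge is marked, they satisfy
$$m'_w\le\prod_{w'\in\mathrm{Out}(w)}m'_{w'}\qquad\text{for every hidden }w.$$

Mark an edge $\{u,v\}$ that maximizes $D_T=m'_um'_v$. Lemma A.1 applies to the labels $\mu_w=\log m'_w/\log n$. Since $n^{-\mathrm{cost}(\mu)}\ge A_T$, it gives
$$\min\{D_T,\sqrt n\,A_T\}\le M_0. \tag{A.6}$$

**Step 4: covering the polynomials.** Take any $n$ points in $\{\|Y\|_\infty\le B\}$ and a radius $\rho\in[n^{-2},1]$. By (A.6), one of two cases occurs.

* If $D_T\le M_0$, the reduced representation has at most $CM_0$ parameters and bounded degree in them. By (F2), the log covering number of $\mathcal P_T$ is at most $CM_0\log n$.
* If $A_T\le M_0/\sqrt n$, we use that there are at most $n^C$ monomials, each bounded by $C$. By (F1), the log covering number is at most $C(1+M_0^2/(n\rho^2))\log n$.

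Covering each $\mathcal P_T$ at radius $\rho/|\mathcal T_l|$ gives
$$\log\mathcal N(\rho,\mathcal Z_l,\|\cdot\|_n)\le(\log n)^C\Big(M_0+\frac{M_0^2}{n\rho^2}\Big),\qquad \frac1n\le\rho\le1. \tag{A.7}$$

**Step 5: covering the networks.** We construct approximations $\tilde Y$ layer by layer, starting from the exact inputs. Suppose that $\tilde Y$ has been chosen below layer $l$. Fix a $\rho$-net of $\mathcal Z_l$ on the points $\tilde Y(x_1),\dots,\tilde Y(x_n)$. This net depends only on the earlier choices, because $\mathcal Z_l$ involves only variables below layer $l$.

For each heavy unit $i$ of layer $l$, or for the output unit if $l=L$, select a net element nearest to $Z_{l,i}$. Its clipped values define $\tilde z_{l,i}$. For $l<L$, the clipped values of $\sigma(\tilde z_{l,i})$ define $\tilde Y_{l,i}$.

Let $e_l$ be the largest error $\|z_{l',i}-\tilde z_{l',i}\|_n$ among the selected units with $l'\le l$, and let $e_0=0$. There are at most $LJ$ heavy units. By (A.4) and the Lipschitz bound of Step 2,
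$$e_l\le CJe_{l-1}+\rho+C/n.$$
For $M/n\le\varepsilon\le1$, choose $\rho=\varepsilon n^{-L\eta}$. Then $\rho\ge1/n$, and $e_L\le CJ^{L-1}\rho\le\varepsilon$ for large $n$.

At most $LJ$ net elements are selected. Counting also the choices of the $s$ inputs, (A.7) gives
$$\log\mathcal N(\varepsilon,\mathcal F_{r,s},\|\cdot\|_n)\le s\log d+n^{2\eta}M_0+\frac{n^{(2L+2)\eta}M_0^2}{n\varepsilon^2}.$$
Finally, $M\ge n^{(L+2)\eta}M_0$. Also $s\log d\le n^{a+\eta}\le n^\eta M_0$, because $\gamma_L(a)\ge a$ by Theorem 3.16(i), whose proof uses only Definition 3.2. This proves (3.3). ∎

### Proof of Proposition 3.7

Fix the $s$ inputs and put $m=\lceil(\sqrt n/s)^{1/3}\rceil\le s$. In this proof a unit is heavy if $j\le m$. Write $\psi(t)=\sigma(t)-\sigma_1t$. Let $\mathcal R$ be the absolute convex hull of all functions $m^2\psi(z_{l,j})$ with $j>m$, taken over all networks on these inputs.

By induction on the layer, (F3) shows that the class of all inputs and unit outputs has Gaussian complexity at most $C\sqrt{\log n/n}$. By (A.1), for $j>m$ the function $mz_{l,j}$ lies in $r$ times the absolute convex hull of this class. Since $\psi(0)=\psi'(0)=0$, the map $t\mapsto m^2\psi(t/m)$ vanishes at zero and is $C$-Lipschitz on $[-rB,rB]$. Hence (F3) gives, for all $\varepsilon>0$,
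$$\log\mathcal N(\varepsilon,\mathcal R,\|\cdot\|_n)\le C\varepsilon^{-2}\log n.$$

Substitute $h_{l,j}=\sigma_1z_{l,j}+\psi(z_{l,j})$ repeatedly for all units that are not heavy. Together with (A.1), this gives
$$z_{l,i}=\alpha_{l,i}\cdot Y+\frac{C}{i\,m^2}R_{l,i},\qquad\|\alpha_{l,i}\|_1\le C,\quad R_{l,i}\in\mathcal R,$$
where $Y$ lists the inputs and the heavy outputs below layer $l$.

For each heavy unit and the output unit, approximate $\alpha_{l,i}$ within $\varepsilon$ in $\ell_1$-norm, and the last term within $\varepsilon$ in $\|\cdot\|_n$. The logarithm of the number of choices is at most
$$(s+Lm)\log(C/\varepsilon)+Ci^{-2}m^{-4}\varepsilon^{-2}\log n.$$
Recompute these units layer by layer, with clipping. By the triangle inequality, the output error is at most $C\varepsilon$. Summing over the units, rescaling $\varepsilon$ and counting the input sets gives
$$\log\mathcal N(\varepsilon,\mathcal F_{r,s},\|\cdot\|_n)\le s\log d+Cms\log(C/\varepsilon)+Cm^{-4}\varepsilon^{-2}\log n.$$
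Both $ms$ and $\sqrt n/m^2$ are at most $2s^{2/3}n^{1/6}$. So (3.3) holds with $M=C(s^{2/3}n^{1/6}\log n+s\log d)$. If $M\le n$, apply Lemma 3.4. Otherwise the claim follows from boundedness of the class. ∎

## Appendix B: Proof of Section 3.2

### Proof of Lemma 3.10

Put $D=\lceil n^{\zeta/(5L)}\rceil$. By Jackson's theorem, an infinitely differentiable function on a compact interval can be approximated by polynomials of degree less than $D$ with error $O(D^{-k})$, for every fixed $k$ (DeVore and Lorentz, 1993). Apply this to $\sigma'$ and integrate. We obtain a polynomial $p$ of degree at most $D$ with
$$|p-\sigma|+|p'-\sigma'|\le C/n\qquad\text{on }[-B-1,B+1].$$

Replace $\sigma$ by $p$ in a network of $\mathcal F_r$, and denote the new preactivations by $z^p_{l,j}$. Rows have norm at most $r$, so the chain rule gives $\|\nabla z_{l,j}\|_1\le C$. Induction over the layers then shows that, for large $n$, all $z^p_{l,j}$ stay in $[-B-1,B+1]$ and
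$$|z_{l,j}-z^p_{l,j}|+\|\nabla z_{l,j}-\nabla z^p_{l,j}\|_1\le C/n.$$
Consequently $g=f-f'$ is approximated by a polynomial $G$ of total degree at most $N=D^{L-1}$, with $|g-G|+\|\nabla g-\nabla G\|_1\le C/n$ on the cube.

A univariate polynomial $P$ of degree at most $N$ satisfies $\int_{-1}^1(P')^2\le CN^4\int_{-1}^1P^2$ (Hille, Szegő and Tamarkin, 1937). Apply this in the variable $x^j$ to $G$ minus its conditional mean given the other coordinates $x^{-j}$. By Assumption 3.9,
$$\|\partial_jG\|_{L^2}^2\le Cb_1^2N^4\,\mathbb E\,\mathrm{Var}(G\mid x^{-j})\le CN^4\|G\|_{L^2}^2.$$

If the coordinates are independent, take the orthogonal Hoeffding decomposition $G=\sum_SG_S$. Only sets with $|S|\le N$ occur, since each monomial involves at most $N$ variables. Therefore
$$\sum_j\mathbb E\,\mathrm{Var}(G\mid x^{-j})=\sum_S|S|\,\|G_S\|_{L^2}^2\le N\|G\|_{L^2}^2.$$
Since $N^5\le Cn^\zeta$, both claims follow on passing from $G$ back to $g$. ∎

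## Appendix C: Proof of Section 3.3

### Proof of Lemma 3.13

Fix an admissibly labelled marked tree with value $t'>t$ and cost less than $1/2$. If $a>0$, such a tree exists because $\gamma_L(a)\ge a>0$. If $a=0$, all admissible labels vanish, so $\gamma_L(0)=0$ and we take a path. Let the tree have $E$ edges and $\ell$ leaves. Choose $\eta>0$ with $2E\eta<t'-t$, and put
$$\tau=n^{-\eta},\qquad\beta=\tau^En^{-1/2}.$$
Constants may depend on the tree and on $\eta$.

**Step 1: choosing the sizes.** Set $m_w=1$ at the root and $m_w=\min\{\lceil n^{\mu_w}\rceil,\lfloor s/\ell\rfloor\}$ at the leaves. Working towards the marked edge, set
$$m_w=\min\Big\{\lceil n^{\mu_w}\rceil,\prod_{w'\in\mathrm{Out}(w)}m_{w'}\Big\}$$
at hidden vertices. By (3.1), $m_w=n^{\mu_w+o(1)}$ for every $w$. Put
$$A=\prod_{w\text{ hidden}}m_w^{-q_w},\qquad M=\min\{m_um_v,\lfloor A\sqrt n\rfloor\}=n^{t'+o(1)}.$$
Then $n\beta^2\to0$, and $M\beta^2\ge n^{t-1}$ for large $n$.

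Assign to each leaf $w$ its own block of input variables $x^{(w,j)}$, $j\in[m_w]$. The blocks are disjoint and use at most $s$ variables in total.

**Step 2: constructing the polynomials.** For each hidden $w$, choose an injection
$$\pi_w=(\pi_{w,w'})_{w'\in\mathrm{Out}(w)}:[m_w]\to\prod_{w'\in\mathrm{Out}(w)}[m_{w'}].$$
Every unmarked edge has the form $\{w,w'\}$ with $w'\in\mathrm{Out}(w)$ for exactly one hidden endpoint $w$. On this edge put
$$W^{ww'}_{j_wj_{w'}}=\frac\tau{m_w}\mathbf 1\{j_{w'}=\pi_{w,w'}(j_w)\}.$$
On the marked edge, fix $M$ entries and give them the values $\omega_k\tau/(A\sqrt n)$. Set its other entries to zero. Every one of these matrices has $\|W\|_{1,1}\le\tau$.

Let $\Phi_\omega$ be the polynomial (A.5) built from these matrices, with the variable $x^{(w,j_w)}$ at leaf $w$. Once a nonzero entry $(j_u,j_v)$ of the marked matrix is chosen, the maps $\pi_w$ determine all other indices of a nonzero term. The coefficient of that term is
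$$\tau^{E-1}A\cdot\frac{\omega_k\tau}{A\sqrt n}=\beta\omega_k.$$
Conversely, the leaf indices and the unique root index determine $(j_u,j_v)$, by injectivity of the $\pi_w$ applied towards the marked edge. Distinct entries therefore give distinct monomials. Hence
$$\Phi_\omega(x)=\beta\sum_{k=1}^M\omega_k\prod_{j\in S_k}x^j$$
for distinct sets $S_k$ of size $\ell$.

**Step 3: realizing the polynomials by networks.** Fix an integer $K$ larger than $E+1/(2\eta)$ and larger than every $q_w$. For each $q$ occurring in the tree, solve the Vandermonde system
$$\sum_{i=1}^K\lambda_ii^k=\mathbf 1\{k=q\}/\sigma_q,\qquad0\le k<K.$$
Taylor's theorem gives $\sum_i\lambda_i\sigma(iz)=z^q+O(|z|^K)$ on bounded sets. Combine this with the polarization identity
$$U_1\cdots U_q=\frac1{2^qq!}\sum_{\epsilon\in\{\pm1\}^q}\epsilon_1\cdots\epsilon_q\,(\epsilon\cdot U)^q.$$
We obtain a fixed two-layer network $\Pi_q$ with $\Pi_q(U)=U_1\cdots U_q+O(\|U\|_\infty^K)$ for $\|U\|_\infty\le1$.

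Put $G_{w,j}=x^{(w,j)}$ at the leaves. At hidden vertices, define
$$G_{w,j}=\Pi_{q_w}\Big(\Big(\sum_iW^{ww'}_{ji}G_{w',i}\Big)_{w'\text{ child of }w}\Big).$$
Finally let $f_\omega=\sum_iW^{ww'}_{1i}G_{w',i}$, where $w$ is the root and $w'$ is its child.

Place the units of $G_{w,j}$ in the layer given by the level of $w$. Their preactivations are linear in the outputs of the previous layer, so $f_\omega$ is a network of depth $L$. Each matrix entry produces boundedly many weights, each a bounded multiple of that entry. The total $\ell_1$-norm is therefore at most $C\tau$, and $f_\omega\in\mathcal F_{r,s}$ for large $n$. The widths are $o(\sqrt n)$, since every hidden label is less than $1/2$.

By induction over the levels, $|G_{w,j}|\le1$ and all arguments of the $\Pi_q$ are bounded by $\tau$. Replacing every $\Pi_q$ by the exact product gives $\Phi_\omega$, and by the same induction it changes the output by at most $C\tau^K$. Our choice of $K$ ensures that $\tau^K=o(\beta)$. ∎

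### Proof of Theorem 3.14

The upper bounds are Theorems 3.6 and 3.11. For the lower bounds, fix $t<\gamma_L(a)$ and take the networks of Lemma 3.13. Let $H$ denote the Hamming distance.

The monomials $\prod_{j\in S_k}x^j$ are centred and orthogonal. Their norms are bounded below by Assumption 3.9. Hence, for large $n$,
$$c\beta^2H(\omega,\omega')\le\mathrm{Var}(f_\omega-f_{\omega'})\le\|f_\omega-f_{\omega'}\|_{L^2}^2\le C\beta^2H(\omega,\omega'). \tag{C.1}$$
The Efron–Stein inequality and the Poincaré inequality on $[-1,1]$ give
$$\mathrm{Var}(g)\le\sum_j\mathbb E\,\mathrm{Var}(g\mid x^{-j})\le Cb_1^2\|\nabla g\|_{L^2}^2.$$
So the lower bound in (C.1) also holds, with a smaller $c$, for $\|\nabla f_\omega-\nabla f_{\omega'}\|_{L^2}^2$.

Given an estimator of the function or of its gradient, let $\hat\omega$ index the nearest $f_\omega$ or $\nabla f_\omega$. By the triangle inequality, the squared loss at $\omega$ is at least $c\beta^2H(\hat\omega,\omega)$.

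If $H(\omega,\omega')=1$, the Kullback–Leibler divergence between the two sample laws is
$$\frac{n\|f_\omega-f_{\omega'}\|_{L^2}^2}{2b_0^2}\le Cn\beta^2\to0.$$
By Pinsker's inequality, their total variation distance is eventually at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives $\max_\omega\mathbb E_\omega H(\hat\omega,\omega)\ge M/4$. Both minimax risks are therefore at least $cM\beta^2\ge cn^{t-1}$. Since $t<\gamma_L(a)$ was arbitrary, the theorem follows. ∎

## Appendix D: Proof of Section 3.4

### Proof of Theorem 3.16

Throughout, $u$ is the upper endpoint of the marked edge and $v$ is the lower one. We begin with (ii).

**Part (ii).** There is one hidden vertex, with $q$ leaves and label $\mu$. We may give every leaf the label $a$. If an edge to a leaf is marked, the constraint is $\mu\le(q-1)a$ and the value is $\min\{\mu+a,1/2-q\mu\}$. Its maximum over $\mu$ is $\min\{qa,(qa+1/2)/(q+1)\}$. If the top edge is marked, the value is at most $\min\{qa,1/(2q+2)\}$, which is no larger.

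**Part (i).** Taking $q=1$ in (ii) gives $\gamma_2(a)\ge a$. Adding a new root above the old one preserves admissibility and value, so $\gamma_L\le\gamma_{L+1}$.

For the upper bound, move down from $v$ as long as the current vertex is hidden with one child. Move up from $u$ under the same condition. By (3.1), labels do not decrease along either walk. The first walk ends at a leaf or at a vertex with at least $q_*$ children. The second ends at the root or at a different vertex with at least $q_*$ children. Hence
$$\mu_u+\mu_v\le a+\mathrm{cost}(\mu)/q_*.$$
The value $t$ thus satisfies $q_*t\le q_*a+\mathrm{cost}(\mu)$ and $t\le1/2-\mathrm{cost}(\mu)$. Adding these gives the upper bound. If $a\ge1/(2q_*^2)$, the choice $q=q_*$ in (ii) attains it.

**Part (iii).** Let $a>0$ and put $\varphi_l(\delta)=l\,\delta\,(\delta/a)^{1/l}$. Call the subtree rooted at a vertex *forward* if $\mathrm{Out}(w)$ is the set of children of $w$ for every hidden $w$ in it.

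We first prove a cost bound. Let $w$ be hidden on level $l$, and let $w_1,\dots,w_k$ be children of $w$ with forward subtrees. We claim that
$$0\le\delta\le\min\Big\{\mu_w,\sum_i\mu_{w_i}\Big\}$$
implies that $w$ and these subtrees together have cost at least $\varphi_l(\delta)$.

Write $q=q_w$. For $l=1$ we have $\delta\le qa$, so $q\mu_w\ge\delta^2/a$. For $l>1$, apply the induction hypothesis to each $w_i$, with its own label in place of $\delta$. Since $\varphi_{l-1}$ is convex and increasing with $\varphi_{l-1}(0)=0$, the cost is at least
$$q\delta+q\,\varphi_{l-1}(\delta/q)=\delta\Big(q+(l-1)\Big(\frac\delta{qa}\Big)^{1/(l-1)}\Big)\ge\varphi_l(\delta).$$
The last step is the arithmetic–geometric mean inequality. This proves the claim.

Only labellings of cost at most $1/2$ matter in (3.2). For these, the claim gives
$$\delta\le\delta_l:=(2l)^{-l/(l+1)}a^{1/(l+1)}.$$
If $v$ is hidden, apply this to $v$ with $\delta=\mu_v$; if it is a leaf, then $\mu_v\le a$. Also apply it to each hidden $w$ on the path from $u$ to the root, with $\delta=(\mu_w-\mu_{\mathrm{parent}(w)})_+$ and the children in $\mathrm{Out}(w)$. This choice is permitted by (3.1). These vertices lie on distinct levels, and the increments along the path sum to at least $\mu_u$. Therefore
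$$\gamma_L(a)\le a+\sum_{l=1}^{L-1}\delta_l=(1+o(1))\,\delta_{L-1}\qquad(a\downarrow0).$$

For the lower bound, give every hidden vertex $q$ children and mark the top edge. Label each vertex on level $l<L$ by $aq^l$. This labelling is admissible and has cost $(L-1)aq^L$. Choose the largest $q\in Q$ with
$$aq^{L-1}+(L-1)aq^L\le1/2.$$
Since $Q$ has bounded gaps, $q\sim(2(L-1)a)^{-1/L}$. The value is then $aq^{L-1}\sim\delta_{L-1}$, as required.

**Part (iv).** By monotonicity it suffices to take $L=3$. Put $\nu=1/12-2a/3$, which lies in $[0,a]$. Give the vertex on level $2$ the label $\nu$ and two children. The first child has label $\nu$ and one leaf. The second has label $\nu+a$ and two leaves, and the edge to one of them is marked. All leaves have label $a$.

The inequalities (3.1) read $\nu\le\nu$, $\nu\le a$ and $\nu+a\le\nu+a$, so the labelling is admissible. Its cost is $5\nu+2a$, and the labels on the marked edge sum to $\nu+2a$. Both terms in (3.2) equal $1/12+4a/3$. ∎

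## References

Bartlett, P. L. (1998). The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Trans. Inform. Theory* **44** 525–536.

Bartlett, P. L., Foster, D. J. and Telgarsky, M. (2017). Spectrally-normalized margin bounds for neural networks. In *Neural Information Processing Systems*.

Cohen, N., Sharir, O. and Shashua, A. (2016). On the expressive power of deep learning: a tensor analysis. In *Conference on Learning Theory*.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Ding, Z., Duan, C., Jiao, Y. and Yang, J. Z. (2024). Semi-supervised deep Sobolev regression: estimation and variable selection by ReQU neural network. arXiv:2401.04535.

Dinh, V. and Ho, L. S. T. (2020). Consistent feature selection for analytic deep neural networks. In *Neural Information Processing Systems*.

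Du, J., Li, Z., Gu, Z. and Feng, L. (2025). A nonparametric statistics approach to feature selection in deep neural networks with theoretical guarantees. arXiv:2512.13565.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **18** 131–148.

Golestaneh, P., Taheri, M. and Lederer, J. (2024). How many samples are needed to train a deep neural network? arXiv:2405.16696.

Golowich, N., Rakhlin, A. and Shamir, O. (2018). Size-independent sample complexity of neural networks. In *Conference on Learning Theory*.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. and Comput.* **100** 78–150.

Hille, E., Szegő, G. and Tamarkin, J. D. (1937). On some generalizations of a theorem of A. Markoff. *Duke Math. J.* **3** 729–739.

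Klusowski, J. M. and Barron, A. R. (2017). Minimax lower bounds for ridge combinations including neural nets. In *IEEE International Symposium on Information Theory*.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Conference on Learning Theory*.

Lin, H. W., Tegmark, M. and Rolnick, D. (2017). Why does deep and cheap learning work so well? *J. Stat. Phys.* **168** 1223–1247.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* **8** 164–177.

Michel, B. and Nouy, A. (2022). Learning with tree tensor networks: complexity estimates and model selection. *Bernoulli* **28** 910–936.

Nakhleh, J. and Nowak, R. D. (2026). Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

Neyshabur, B., Tomioka, R. and Srebro, N. (2015). Norm-based capacity control in neural networks. In *Conference on Learning Theory*.

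Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57** 6976–6994.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48** 1875–1897.

Taheri, M., Xie, F. and Lederer, J. (2021). Statistical guarantees for regularized neural networks. *Neural Networks* **142** 148–161.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

Wu, D. and Li, X. (2024). Sparse deep neural networks for nonparametric estimation in high-dimensional sparse regression. arXiv:2406.18137.

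Xu, Y. and Yang, J. Z. (2026). Gradient-penalized deep learning under convex losses: joint estimation of functions and their gradients. arXiv:2612.34297.
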